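# Convergence rates of the Lagrange multiplier along a matrix-free interior point continuous trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix-free interior point trajectory of Qian, Liao and Sun replaces the ill-conditioned projection of affine scaling by a differential equation for the Lagrange multiplier. The ill-conditioned matrix then reappears as the stiffness and the friction of an oscillator, and we ask how much this slows the multiplier down. Let $\gamma\in[\frac12,1)$ be the scaling power of the trajectory. We show that (i) for every solvable $C^2$ convex program, the multiplier error and all KKT residuals are $O(t^{-(1-\gamma)/(6-4\gamma)})$, without averaging, error bounds or strict complementarity; and (ii) for convex quadratic programs, the worst-case exponent of the multiplier error is exactly $\frac{1-\gamma}{2\gamma}$ for $\gamma\le\frac23$, exactly $\frac14$ for $\frac23\le\gamma\le\frac9{10}$, and exactly $\frac{2-2\gamma}{2\gamma-1}$ for $\gamma\ge\frac9{10}$. The lower bounds come from problems in two variables and hold for every fixed choice of the penalty parameters.

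## 1 Introduction

This paper concerns the convex program
$$\min\ f(x)\quad\text{s.t.}\quad Ax=b,\quad x_i\ge0,\ i=1,\dots,s,\tag{P}$$
with $A\in\mathbb R^{m\times n}$ and $0\le s\le n$. We write $\mathbb R^n_{s+}$ and $\mathbb R^n_{s++}$ for the vectors whose first $s$ components are nonnegative and positive, respectively, and $X^*$ for the optimal set. A *KKT triple* $(x,y,z)$ satisfies
$$Ax=b,\quad z=\nabla f(x)+A^Ty,\quad x,z\in\mathbb R^n_{s+},\quad z_i=0\ (i>s),\quad x^Tz=0.$$

In [12], Qian, Liao and Sun proposed to solve (P) by the ordinary differential equation (ODE) system
$$\dot x=-U^2z,\qquad \dot y=\sigma_2r,\qquad\text{where}\quad r=Ax-b,\quad z=\nabla f(x)+A^Ty+\sigma_1A^Tr.\tag{1}$$
Here $x(0)\in\mathbb R^n_{s++}$, $\sigma_1,\sigma_2>0$ and $\frac12\le\gamma<1$. The matrix $U$ is diagonal, with $U_{ii}=x_i^\gamma$ for $i\le s$ and $U_{ii}=1$ otherwise. They proved that $x(t)$ converges, and that $y(t)$ converges under strict complementarity. They gave no rate.

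The purpose of (1) is to avoid inverting $AU^2A^T$, which becomes singular at degenerate solutions. Differentiating the second equation shows where this matrix has gone:
$$\ddot y+\sigma_1(AU^2A^T)\dot y+\sigma_2(AU^2A^T)y=-\sigma_2AU^2\nabla f(x).$$
The multiplier is thus an oscillator that loses both stiffness and friction on the very problems for which (1) was designed. *How fast does it still settle?* Our answer involves the exponents
$$\beta_0(\gamma)=\frac{1-\gamma}{6-4\gamma},\qquad
\beta_Q(\gamma)=\begin{cases}\dfrac{1-\gamma}{2\gamma},&\frac12\le\gamma\le\frac23,\\[2mm] \dfrac14,&\frac23\le\gamma\le\frac9{10},\\[2mm] \dfrac{2-2\gamma}{2\gamma-1},&\frac9{10}\le\gamma<1.\end{cases}$$
The first is valid for every convex objective, however flat, in every dimension (Theorem 3.3). The second is the exact worst-case exponent for convex quadratic programs (Theorems 4.3 and 5.2).

Dual convergence has mostly been studied for interior methods that maintain $Ax=b$. For linear programming, affine scaling trajectories were treated by Adler and Monteiro [1], and the Bregman proximal point method by Cruz Neto *et al.* [6]. For convex objectives, averaged dual variables were treated by Iusem and Monteiro [10] and by Alvarez *et al.* [2].

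System (1) is also a mirror flow for a saddle-point problem, and the closest rate result belongs to that setting. In [4], Azizian *et al.* obtained local rates for Bregman proximal methods. For the present kernel, their bound on the Bregman distance is $O(t^{-(1-\gamma)/\gamma})$. It requires strong monotonicity at the solution, which always fails for (1) because the Lagrangian is linear in $y$. Linear rates were recently proved for entropic methods in optimal transport by Hou and Toh [9], and in matrix games in [15]. In both cases the limit is strictly complementary. For general smooth convex-concave problems, Orabona [11] proved convergence of optimistic multiplicative weights without strict complementarity, but with no rate. Cai *et al.* [5] showed that this method has no last-iterate rate that is uniform over matrix games. We know of no earlier rate for the unaveraged multiplier of a system like (1) when strict complementarity fails.

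Throughout, $\|\cdot\|$ is the Euclidean norm, and index sets used as subscripts select components or columns. We put
$$q=2\gamma,\qquad k=\frac2{2-q}\ge2,\qquad \alpha=\frac{2-q}q=\frac1{k-1},\qquad p=\frac1{q-1}>1,$$
with the convention $p=3$ when $q=1$. The positive constants $C$ and $c$ may depend on the problem, the parameters and the initial point. They do not depend on time, on time intervals, or on the auxiliary numbers $T,\ell,\rho,\omega$ below.

Section 2 bounds the displacement of the multiplier by the dissipation of the system. Section 3 derives the rate for general convex objectives, and Section 4 the rate for quadratic programs. Section 5 gives two examples showing that $\beta_Q$ is optimal. Sections 6 and 7 discuss the results and their limits.

## 2 Basic estimates for the solution trajectory of the ODE system (1)

We work under two standing assumptions.

**Assumption 2.1.** The optimal set $X^*$ is nonempty.

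**Assumption 2.2.** The function $f$ is convex and $C^2$ on $\mathbb R^n$, and $\operatorname{rank}A=m$.

**Theorem 2.3** ([12, Theorems 2.4, 2.8, 2.9 and 4.3(b)]). *System (1) has a unique solution on $[0,\infty)$. It is bounded, and $x(t)\in\mathbb R^n_{s++}$. Moreover, $x(t)$ converges to a point $x^*\in X^*$ that maximizes over $X^*$ the number of positive components among the first $s$.*

Let $e=x-x^*$ and $B=\{i\le s:x_i^*>0\}\cup\{s+1,\dots,n\}$. Since $X^*$ is convex, every optimal solution vanishes outside $B$. We shall also use Hoffman's bound [8]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints.

The potential function of [12] is $V(x,x',y,y')=I(x,x')+\|y-y'\|^2/(2\sigma_2)$, where
$$I(x,x')=\sum_{i\le s}\int_{x_i'}^{x_i}(\tau-x_i')\tau^{-q}\,d\tau+\frac12\sum_{i>s}(x_i-x_i')^2 .$$
On bounded sets, $I(x,x')\ge c\|x-x'\|^2$. For $i\le s$, let $\xi_i(x)=x_i^{1-q}/(q-1)$ if $q>1$ and $\xi_i(x)=-\ln x_i$ if $q=1$. For $i>s$, let $\xi_i(x)=-x_i$. Then $\dot\xi=z$ along the trajectory, and $\nabla_xI=U^{-2}(x-x')$. For $x,x'\in\mathbb R^n_{s++}$,
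$$\nabla_{x'}I=\xi(x)-\xi(x'),\qquad I(x,x')+I(x',x)=(x'-x)^T(\xi(x)-\xi(x')).\tag{2}$$

Define the nonnegative convex function
$$\Phi(x)=f(x)-f(x^*)-\nabla f(x^*)^T(x-x^*)+\frac{\sigma_1}2\|Ax-b\|^2 ,$$
and let $g(t)=\nabla\Phi(x(t))$, so that $z=\nabla f(x^*)+A^Ty+g$. On bounded sets,
$$\|\nabla\Phi(x)\|^2+\|Ax-b\|^2\le C\Phi(x),\qquad \Phi(x)\le C\big(\Phi(x')+\|x-x'\|^2\big),\tag{3}$$
$$\|\nabla\Phi(x)-\nabla\Phi(x')\|^2+\|A(x-x')\|^2\le C(x-x')^T(\nabla\Phi(x)-\nabla\Phi(x')).\tag{4}$$
The first inequality holds because $\Phi$ remains nonnegative after a short gradient step. The second then follows from Taylor's formula. The third holds because the mean Hessian on the segment $[x',x]$ is bounded and dominates $\sigma_1A^TA$.

We call $\mathcal D(t)=\|Uz\|^2+\|r\|^2+\|g\|^2$ the *dissipation*.

**Lemma 2.4.** *For every KKT triple $(x',y',z')$, the function $V(x(t),x',y(t),y')$ is nonincreasing. If $x'=x^*$, its derivative is at most $-x^Tz'-\Phi(x)$. Moreover, $\int_0^\infty\mathcal D<\infty$.*

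*Proof.* The derivative equals
$$-(x-x')^Tz+(y-y')^Tr=-x^Tz'-(x-x')^T(\nabla\Phi(x)-\nabla\Phi(x')),$$
which gives the first two claims. As the constraints are linear, $x^*$ belongs to a KKT triple. Hence $\Phi(x(t))$ is integrable, and by (3) so are $\|r\|^2$ and $\|g\|^2$. The bounded function $\mathcal L(t)=f(x)-f(x^*)+y^Tr+\frac{\sigma_1}2\|r\|^2$ satisfies
$$\dot{\mathcal L}=-\|Uz\|^2+\sigma_2\|r\|^2,\tag{5}$$
so $\|Uz\|^2$ is integrable too. ∎

The next lemma will show that whenever the multiplier moves, some coordinate pushes it while having a slack that is not small. Its nested thresholds are in the spirit of Graf's partition in scattering theory [7].

**Lemma 2.5.** *There is $c_0>0$, depending only on $A$, with the following property. Let $\dot Y=A\phi$ on $[t_1,t_2]$ with $\phi$ continuous, let $\zeta=\zeta^0+A^TY$ with $\zeta^0$ constant, and let $a=\|Y(t_2)-Y(t_1)\|>0$. Then there are an index $i$ and a subinterval $\mathcal T$ such that*
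$$|\zeta_i|\ge c_0a\ \text{ on }\mathcal T,\qquad \Big|\int_{\mathcal T}\phi_i\Big|\ge c_0a .$$

*Proof.* Let $S$ be an index set. If $\psi_S=0$ and $(A^TA\psi)_{S^c}=0$, then $\|A\psi\|^2=0$. Hence there is $\kappa\in(0,1]$ such that, for all $S$ and $\psi$,
$$\max\{\|\psi_S\|_\infty,\ \|(A^TA\psi)_{S^c}\|_\infty\}\ge\kappa\|A\psi\|.\tag{6}$$
Put $L=\max\{1,\|A\|\}$ and $\rho_j=\frac a2(\frac{\kappa}{4L})^j$, so that $\sum_j\rho_j<a$. Starting from $S_0=\emptyset$ and $\tau_0=t_1$, we construct sets $S_j$ with $j$ elements and times $\tau_j$ such that
$$|\zeta_i(\tau_j)|\ge2L\rho_j\quad(i\in S_j),\qquad \|Y(\tau_j)-Y(t_1)\|\le\sum_{l<j}\rho_l .$$

Given these, $\|Y(t_2)-Y(\tau_j)\|>\rho_j$. Let $\tau'$ be the first time after $\tau_j$ with $\|Y(\tau')-Y(\tau_j)\|=\rho_j$, and let $\psi=\int_{\tau_j}^{\tau'}\phi$. On $[\tau_j,\tau']$ we have $|\zeta_i|\ge L\rho_j$ for all $i\in S_j$. If $|\psi_i|\ge\kappa\rho_j$ for some $i\in S_j$, we stop and take $\mathcal T=[\tau_j,\tau']$.

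Otherwise (6) gives $i\notin S_j$ with $|\zeta_i(\tau')-\zeta_i(\tau_j)|\ge\kappa\rho_j$. At one of the two endpoints, $|\zeta_i|\ge\kappa\rho_j/2=2L\rho_{j+1}$. We take that endpoint as $\tau_{j+1}$ and set $S_{j+1}=S_j\cup\{i\}$.

The construction stops at some $j\le n$, so $c_0=\frac\kappa2(\frac\kappa{4L})^n$ works. ∎

**Theorem 2.6.** *For all $0\le t_1<t_2$,*
$$\|y(t_2)-y(t_1)\|^{k+1}\le C\int_{t_1}^{t_2}\mathcal D.\tag{7}$$
*In particular, $(x(t),y(t),z(t))$ converges to a KKT triple $(x^*,y^*,z^*)$.*

*Proof.* Let $a=\|y(t_2)-y(t_1)\|>0$. Since $a$ is bounded and $k+1\ge3$, it suffices to bound any one of $a^2$, $a^3$, $a^{k+1}$ by $C\int\mathcal D$.

If $t_2-t_1\le1$, then $a^2\le\sigma_2^2\int\|r\|^2$. If $t_2-t_1>1$, then $\|\dot g\|\le C\|Uz\|$ gives
$$\max_{[t_1,t_2]}\|g\|^2\le\int_{t_1}^{t_2}\big(\|g\|^2+2\|g\|\|\dot g\|\big)\le C\int_{t_1}^{t_2}\mathcal D .$$
We may therefore assume that $\|g\|\le c_0a/2$ on $[t_1,t_2]$. Apply Lemma 2.5 with $Y=y$, $\phi=\sigma_2e$ and $\zeta=z-g$. It yields $i$ and $\mathcal T$ with $|z_i|\ge ca$ on $\mathcal T$ and $|\int_{\mathcal T}e_i|\ge ca$.

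If $i\in B$, then $U_{ii}\ge c$. Also $|\mathcal T|\ge ca$, because $e$ is bounded. Hence $\int_{\mathcal T}\mathcal D\ge ca^3$.

If $i\notin B$, then $e_i=x_i$ and $\frac d{dt}x_i^{2-q}=-(2-q)x_iz_i$. As $z_i$ has constant sign on $\mathcal T$, the quantity $x_i^{2-q}$ changes by at least $ca^2$ there. The power $2-q\le1$ is subadditive, so $x_i$ changes by at least $ca^k$. Therefore
$$\int_{\mathcal T}\mathcal D\ge\int_{\mathcal T}|z_i||\dot x_i|\ge ca^{k+1}.$$

This proves (7). By Lemma 2.4, $y(t)$ and hence $z(t)$ converge. Now $\dot\xi=z$, where $\xi_i$ converges for $i\in B$ and tends to $+\infty$ otherwise. Thus $z_B^*=0$ and $z^*\ge0$. ∎

We now fix the remaining notation. Let $N=\{i:z_i^*>0\}$, let $K$ be its complement, and let $J=K\setminus B$. With $\Pi$ the orthogonal projector onto the range of $A_K$, put
$$\eta=y-y^*,\qquad v=\Pi\eta,\qquad w(t)=\int_0^tv .$$
For $i\in N$ we have $\xi_i\sim z_i^*t$. Also $\frac d{dt}(\eta-v)=\sigma_2(A_Nx_N-\Pi A_Nx_N)$. Hence
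$$\|x_N\|\le C(1+t)^{-p},\qquad \|\eta-v\|\le C(1+t)^{1-p}.\tag{8}$$
Finally, let $F(x)=x^Tz^*+\Phi(x)$ and $V^*(t)=V(x(t),x^*,y(t),y^*)$. On $\mathbb R^n_{s+}$, the function $F$ is nonnegative and vanishes exactly on $X^*$. By direct computation and Lemma 2.4,
$$z=\nabla F(x)+A^T\eta,\qquad \mathcal L=F(x)+\eta^Tr,\qquad \int_t^\infty F(x(\tau))\,d\tau\le V^*(t).\tag{9}$$

**Lemma 2.7.** *Let $\mathcal C=\{d\in\operatorname{range}A_K: A_B^Td=0,\ A_J^Td\ge0\}$.*

*(a) If $\mathcal C\ne\{0\}$, then $\int_0^\infty x_j<\infty$ for some $j\in J$.*

*(b) We have $\|w(t)\|\le C\Gamma(t)$, where $\Gamma(t)=1+\int_0^t\|g\|\le C\sqrt{1+t}$.*

*Proof.* Let $d\in\mathcal C$ be a unit vector. Integrating $d^T\dot v=\sigma_2d^T(A_Jx_J+A_Nx_N)$ from $t$ to $\infty$ gives
$$d^Tv(t)+\sigma_2\int_t^\infty(A_J^Td)^Tx_J\le C(1+t)^{1-p}.\tag{10}$$
Since $d\in\operatorname{range}A_K$ and $A_B^Td=0$, the nonnegative vector $A_J^Td$ is nonzero. This proves (a).

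Integrating $\dot\xi_K=g_K+A_K^Tv$ gives
$$A_K^Tw(t)=\xi_K(x(t))-\xi_K(x(0))-\int_0^tg_K.\tag{11}$$
Here $\xi_B$ is bounded and $\xi_J$ is bounded below, so Hoffman's bound gives $\operatorname{dist}(w,\mathcal C)\le C\Gamma$. This proves (b) if $\mathcal C=\{0\}$.

In general, if the projection of $w(t)$ onto $\mathcal C$ is nonzero, its norm is $d^Tw(t)$ for some unit vector $d\in\mathcal C$. By (10),
$$\|w(t)\|\le C\Gamma(t)+C\int_0^t(1+\tau)^{1-p}d\tau .$$
This proves (b) if $p>2$.

If $p\le2$, the last bound and (11) give $\xi_j=O(t^\nu)$ for $j\in J$, where $\nu=\max\{\frac12,2-p\}$. Then $x_j\ge ct^{-p\nu}$ for $t\ge1$, and $p\nu\le1$. By (a), $\mathcal C=\{0\}$, a case already settled. ∎

## 3 Convergence rate for general convex objectives

By Lemma 2.7, $v$ has small averages. It can therefore stay large only by oscillating, and by Theorem 2.6 each oscillation requires some dissipation. The next lemma quantifies this.

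**Lemma 3.1.** *Let $\rho,\omega>0$, and let $\mathcal T$ be a compact interval on which $\|w\|\le\omega$. If $\rho|\mathcal T|\ge4\omega$, then*
$$\int_{\mathcal T}\|v\|^2\le\rho^2|\mathcal T|+C\omega\rho^{-k}\int_{\mathcal T}\mathcal D .$$

*Proof.* Fix $a\ge\rho$, and divide $\mathcal T$ into equal pieces of length between $4\omega/a$ and $8\omega/a$. The mean of $v$ over a piece has norm at most $a/2$. If $\|v(t)\|\ge a$ at some point of a piece, that piece therefore contains a point $t'$ with $\|y(t)-y(t')\|\ge a/2$. By (7), the integral of $\mathcal D$ over the piece is at least $ca^{k+1}$. Counting such pieces, we obtain
$$\operatorname{meas}\{t\in\mathcal T:\|v(t)\|\ge a\}\le C\omega a^{-k-2}\int_{\mathcal T}\mathcal D .$$
Multiply by $2a$ and integrate over $a\ge\rho$. The levels $a<\rho$ contribute at most $\rho^2|\mathcal T|$. ∎

We also need a converse, bounding both the dissipation and the terminal error by a weighted mean of $\|\eta\|^2$. The proof compares $x(t)$ with a running average of its past. This device comes from the last-iterate analysis of subgradient methods by Shamir and Zhang [13] and by Zamani and Glineur [14]. Here the average is infeasible, which produces an extra term.

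**Lemma 3.2.** *Let $T\ge1$ and $\sqrt T\le\ell\le T$. Put $\theta(t)=T+\ell-t$ and $M=\frac1T+\int_0^T\|\eta\|^2\theta^{-2}$. Then*
$$\|\eta(T)\|^2+\Phi(x(T))\le C\ell M,\qquad \ell\int_0^T\mathcal D\,\theta^{-2}\le CM .$$

*Proof.* Define
$$\bar x(t)=\theta(t)\Big(\frac{x^*}{\theta(0)}+\int_0^tx\,\theta^{-2}\Big),\qquad \bar r=A\bar x-b .$$
The point $\bar x(t)$ is an average of $x^*$ and earlier points of the trajectory. It lies in $\mathbb R^n_{s++}$ for $t>0$, and $\dot{\bar x}=(x-\bar x)/\theta$. By (2) and (9),
$$\frac d{dt}V(x,\bar x,y,y^*)\le(\bar x-x)^T\nabla F(x)+\eta^T\bar r-\frac{I(x,\bar x)}\theta .$$
Let $\mathcal H=V(x,\bar x,y,y^*)/\theta+F(\bar x)$ and $\Delta=(x-\bar x)^T(\nabla\Phi(x)-\nabla\Phi(\bar x))\ge0$. Then $\mathcal H(0)\le C/T$ and
$$\dot{\mathcal H}+\frac\Delta\theta\le\frac{\|\eta\|^2}{2\sigma_2\theta^2}+\frac{\eta^T\bar r}\theta .$$

To treat the last term, integrate by parts:
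$$\frac{\sigma_2\bar r}\theta=\int_0^t\dot\eta\,\theta^{-2}=\frac\eta{\theta^2}-2\psi,\qquad \psi(t)=\frac{\eta(0)}{2\theta(0)^2}+\int_0^t\eta\,\theta^{-3}.$$
Since $\eta=\theta^3\dot\psi$ and $\theta$ decreases,
$$-2\int_0^t\eta^T\psi=-\int_0^t\theta^3\frac{d}{d\tau}\|\psi\|^2\le\theta(0)^3\|\psi(0)\|^2\le\frac CT .$$
Consequently,
$$\mathcal H(t)+\int_0^t\frac\Delta\theta\le CM\qquad(0\le t\le T).\tag{12}$$
In particular, $\Phi(\bar x)\le CM$ on $[0,T]$, and $\|\eta(T)\|^2+\|x(T)-\bar x(T)\|^2\le C\ell M$. Together with (3), this gives the first claim.

By (3) and (4), $\|g\|^2+\|r\|^2\le C(\Delta+\Phi(\bar x))$. Since $\theta\ge\ell$ and $\int_0^T\theta^{-2}\le1/\ell$, (12) yields
$$\ell\int_0^T(\|g\|^2+\|r\|^2)\theta^{-2}\le CM.\tag{13}$$
For the remaining part of $\mathcal D$, (5) gives
$$\ell\int_0^T\frac{\|Uz\|^2}{\theta^2}=\sigma_2\ell\int_0^T\frac{\|r\|^2}{\theta^2}+\frac{\ell\mathcal L(0)}{\theta(0)^2}-\frac{\mathcal L(T)}\ell+2\ell\int_0^T\frac{\mathcal L}{\theta^3}.$$
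The first two terms on the right are at most $CM$. So is the third, because $-\mathcal L\le\|\eta\|^2/(2\sigma_1)$. By (9), the fourth is at most
$$2\ell^{-2}V^*(0)+\int_0^T(\|\eta\|^2+\|r\|^2)\theta^{-2}.$$
This is at most $CM$, by $\ell^2\ge T$ and (13). ∎

The two lemmas combine to give our first main result.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, every solution of (1) satisfies*
$$\|y(t)-y^*\|+\|z(t)-z^*\|+\|Ax(t)-b\|+|x(t)^Tz(t)|+|f(x(t))-f(x^*)|=O\big(t^{-\beta_0(\gamma)}\big).$$

*Proof.* Note that $\beta_0=1/(2k+4)$. For large $T$ put $\rho=T^{-\beta_0}$, so that $\sqrt T\rho^{-k}=T\rho^2$. By Lemma 2.7, $\|w\|\le\omega:=C\sqrt T$ on $[0,T]$.

Let $L\ge1$ be a constant to be fixed below. Choose $\ell\in[LT\rho^2,2LT\rho^2]$ with $T/\ell$ an integer. For large $T$ this is possible, and then $\sqrt T\le\ell\le T$ and $\rho\ell\ge4\omega$. Apply Lemma 3.1 on each interval $\{t:j\ell\le\theta(t)\le(j+1)\ell\}$, $1\le j\le T/\ell$, and sum with weights $(j\ell)^{-2}$. With Lemma 3.2 this gives
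$$\int_0^T\frac{\|v\|^2}{\theta^2}\le\frac{2\rho^2}\ell+CT\rho^2\int_0^T\frac{\mathcal D}{\theta^2}\le\frac{2\rho^2}\ell+\frac CLM,$$
where $C$ does not depend on $L$. Splitting the integral at $T/2$ and using (8) and $p-1\ge\beta_0$, we also get
$$\int_0^T\frac{\|\eta-v\|^2}{\theta^2}\le\frac CT+\frac{C\rho^2}\ell .$$
Since $\rho^2/\ell\le1/T$, it follows that $M\le C/T+CM/L$. Fixing $L\ge2C$ gives $M=O(1/T)$. Lemma 3.2 now yields
$$\|\eta(T)\|^2+\Phi(x(T))=O(\rho^2).$$
By (3), $r$ and $z-z^*=g+A^T\eta$ are $O(\rho)$ at time $T$. The last two quantities in the theorem are then bounded using $x^Tz^*=O(T^{-p})$ and $f(x)-f(x^*)=F(x)-r^Ty^*-\frac{\sigma_1}2\|r\|^2$. ∎

## 4 Convergence rate for convex quadratic programming

We begin with a larger class. Problem (P) has *quadratic growth* if $f(x)-f(x^*)\ge c\operatorname{dist}(x,X^*)^2$ for all feasible $x$ near $x^*$. For such problems we recover the exponent of [4], with an arbitrarily small loss, although strong monotonicity is absent.

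**Theorem 4.1.** *Suppose that (P) has quadratic growth. Then, for every $\epsilon>0$,*
$$V^*(t)=O(t^{-\alpha+\epsilon}),\qquad \|w(t)\|+\int_0^t\sqrt{F(x(\tau))}\,d\tau=O(t^{1-1/q+\epsilon}).\tag{14}$$
*In particular, $\|y(t)-y^*\|=O(t^{-\beta})$ for every $\beta<\alpha/2=\frac{1-\gamma}{2\gamma}$.*

*Proof.* Let $t$ be large and $x=x(t)$. By Hoffman's bound, there is a feasible $x''$ with $x''_N=0$ and $\|x-x''\|\le C(\|r\|+\|x_N\|)$. By (3), $f(x'')-f(x^*)=\Phi(x'')\le CF(x)$. Quadratic growth therefore gives
$$\operatorname{dist}(x,X^*)^2\le CF(x).\tag{15}$$

Let $x'$ be the optimal solution nearest to $x$. It is close to $x^*$ and vanishes outside $B$, so
$$V':=V(x,x',y,y^*)\le C\big(\|x-x'\|^{2-q}+\|\eta\|^2\big).$$
Since $F(x')=0$, the triple $(x',y^*,z^*)$ is a KKT triple. Applying Lemma 2.4 to it on $[t,\infty)$ gives $\|x^*-x'\|^2\le CV'$, and hence $\|e\|^2\le CV'$. The expressions $V^*$ and $V'$ differ only in the terms indexed by $B$, and those terms of $V^*$ are $O(\|e\|^2)$. Thus
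$$V^*\le CV'\le C\big(F(x)^{1/k}+\|\eta\|^2\big).\tag{16}$$

Suppose that $V^*=O(t^{-a})$ for some $a\in[0,\alpha)$, as is the case for $a=0$. By (9), the Cauchy–Schwarz inequality on dyadic intervals, (3) and Lemma 2.7,
$$\|w(t)\|+\int_0^t\sqrt F=O(t^{(1-a)/2}).\tag{17}$$
Put $a'=(1+3a)/(k+2)$. Since $a<1/(k-1)$, we have $a<a'<\alpha$ and $a'\le(1+a)/k$. Also $a'<2p-2$.

For large $T$, Lemma 3.1 applies on $[T,2T]$ with $\omega=CT^{(1-a)/2}$ and $\rho=T^{-a'/2}$. To bound the dissipation there, let $\chi$ be the function equal to $0$ at $T/2$ and $3T$, equal to $1$ on $[T,2T]$, and affine in between. Multiplying (5) by $\chi$ and integrating gives
$$\int_T^{2T}\|Uz\|^2\le\sigma_2\int_{T/2}^{3T}\|r\|^2+\frac2T\int_{T/2}^{3T}|\mathcal L| .$$
As $|\mathcal L|\le C(F+V^*)$, we obtain $\int_T^{2T}\mathcal D\le CV^*(T/2)=O(T^{-a})$.

Now average (16) over $[T,2T]$. Monotonicity of $V^*$, Jensen's inequality, (8) and Lemma 3.1 give
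$$V^*(2T)\le C\big(T^{-(1+a)/k}+T^{2-2p}+\rho^2+\omega\rho^{-k}T^{-1-a}\big)=O(T^{-a'}).$$
The iterates of $a\mapsto a'$ increase to the fixed point $\alpha$. This proves the first estimate in (14). The second follows from (17), because $(1-\alpha)/2=1-1/q$. ∎

For the rest of this section, $f$ is a convex quadratic function. Then $\Phi(x)=\frac12e^THe$ with $H=\nabla^2f+\sigma_1A^TA$, and
$$X^*=\{x\in\mathbb R^n_{s+}:x_N=0,\ H(x-x^*)=0\}.$$
Quadratic growth follows from Hoffman's bound, so Theorem 4.1 applies. To improve on it, we identify the leading term of $x(t)-x^*$.

**Lemma 4.2.** *Let $f$ be quadratic and $q>1$.*

*(a) For large $t$, $\|e\|^2\le CF(x)$.*

*(b) There are $d\in\mathbb R^K$ and $\mu\in\operatorname{range}A_K$ such that $A_Kd=0$, $d_J>0$, and the vector $h=H_{KK}d+A_K^T\mu$ satisfies $h_B=0$ and $h_j=d_j^{1-q}/q$ for $j\in J$.*

*Proof.* (a) Fix $t$, and let $x'$ be the optimal solution nearest to $x(t)$. The vector $x'-x^*$ is supported on $B$, lies in the kernels of $H$ and $A$, and is orthogonal to $z^*$. It is therefore orthogonal to $z=\dot\xi$ at all times. Hence $(x'-x^*)_B^T(\xi_B(x)-\xi_B(x^*))=0$, and
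$$c\|e_B\|^2\le-e_B^T(\xi_B(x)-\xi_B(x^*))=(x'-x)_B^T(\xi_B(x)-\xi_B(x^*))\le C\|x-x'\|\|e_B\|.$$
Outside $B$, the vectors $e$ and $x-x'$ agree. The claim now follows from (15).

(b) By (11) and (14), $x_j\ge ct^{-1/q-p\epsilon}$ for $j\in J$ and $t\ge1$. Since $q>1$, no such $x_j$ is integrable, and Lemma 2.7(a) gives $\mathcal C=\{0\}$. Thus no vector $u$ satisfies $A_B^Tu=0$ and $0\ne A_J^Tu\ge0$. By Farkas' lemma, there is $d^0$ with $A_Kd^0=0$ and $d^0_J>0$.

Consider the problem
$$\min\ \frac12d^TH_{KK}d-\frac1{q(2-q)}\sum_{j\in J}d_j^{2-q}\quad\text{s.t.}\quad A_Kd=0,\ d_J\ge0 .$$
If $d$ is feasible and $H_{KK}d=0$, then a short step from $x^*$ along $d$ remains in $X^*$, which forces $d_J=0$. These directions thus form a subspace along which the problem is invariant. The objective is coercive on the feasible vectors orthogonal to this subspace, so a minimizer $d$ exists.

We have $d_J>0$, since otherwise the derivative of the objective along $d^0$ would be $-\infty$. The stationarity conditions at $d$ give (b). ∎

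**Theorem 4.3.** *Let $f$ be a convex quadratic function. Then every solution of (1) satisfies $\|y(t)-y^*\|=O(t^{-\beta})$ for every $\beta<\beta_Q(\gamma)$.*

*Proof.* For $\gamma\le\frac23$ this is Theorem 4.1. Let $\gamma>\frac23$, that is, $q>\frac43$. Then $\beta_Q=\min\{\frac14,p-1\}>\alpha/2$. Fix $0<\beta<\beta_Q$ and put $\bar p=\min\{p,1+1/q\}$, so that $\bar p>1+\beta$. In this proof $\xi$ and $I$ are restricted to the coordinates in $K$, and $H$ stands for $H_{KK}$.

*Step 1. A reference curve.* With $d$ and $\mu$ from Lemma 4.2, define for $t\ge t_1$, where $t_1$ is large,
$$\hat x=x_K^*+t^{-1/q}d,\qquad \delta=x_K-\hat x,\qquad \tilde v=v-t^{-1/q}\mu,\qquad \zeta=\int_{t_1}^t\delta,\qquad \tilde w=\int_{t_1}^t\tilde v .$$
By (9), (14) and Lemma 4.2(a), there is $\nu<\frac12$ such that
$$\int_{t_1}^\infty\|\delta\|^2<\infty,\qquad \|\tilde w(t)\|+\int_{t_1}^t\|\delta\|=O(t^\nu).\tag{18}$$
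By (8) and Lemma 4.2(b),
$$z_K=t^{-1/q}h+H\delta+A_K^T\tilde v+O(t^{-\bar p}),\qquad \dot{\tilde v}=\sigma_2A_K\delta+O(t^{-\bar p}).\tag{19}$$
The derivative of $\hat\xi=\xi(\hat x)$ is $t^{-1/q}h+O(t^{-\bar p})$. Integration therefore gives
$$\xi-\hat\xi=H\zeta+A_K^T\tilde w+O(1).\tag{20}$$

*Step 2. Two identities.* Let
$$\mathcal E=I(x_K,\hat x)+\frac{\|\tilde v\|^2}{2\sigma_2},\qquad S=-\delta^T(\xi-\hat\xi),\qquad Z=\frac{\tilde w^T\tilde v}{\sigma_2}+\frac12\zeta^TH\zeta .$$
For $\tau>0$ put
$$\varphi_0(\tau)=\frac1q\Big(\frac{\tau^{1-q}-1}{q-1}+\tau-1\Big),\quad \varphi_1(\tau)=\int_1^\tau(u-1)u^{-q}du,\quad \varphi_2(\tau)=(1-\tau)\frac{\tau^{1-q}-1}{q-1}.$$
Write $\tau_j=x_j/\hat x_j$ for $j\in J$. Such an index contributes $\hat x_j^{2-q}\varphi_1(\tau_j)$ to $I$ and $\hat x_j^{2-q}\varphi_2(\tau_j)$ to $S$. The indices in $B$ contribute $O(\|\delta\|^2)$ to both.

By (2),
$$\dot{\mathcal E}=-\delta^Tz_K+(\xi-\hat\xi)^T\dot{\hat x}+\tilde v^T\dot{\tilde v}/\sigma_2 .$$
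For $j\in J$ we have $t^{-1/q}h_j=\hat x_j^{1-q}/(qt)$ and $\dot{\hat x}_j=-\hat x_j/(qt)$. Using (19) and $\|\delta\|+\|\tilde v\|\le C\sqrt{\mathcal E}$, we obtain
$$\dot{\mathcal E}=-\delta^TH\delta-\frac Rt+O\big(t^{-\bar p}\sqrt{\mathcal E}\big),\qquad R=\sum_{j\in J}\hat x_j^{2-q}\varphi_0(\tau_j).\tag{21}$$
Similarly, (18)–(20) give
$$\dot Z=\frac{\|\tilde v\|^2}{\sigma_2}-S+O\big(\|\delta\|+t^{\nu-\bar p}\big).\tag{22}$$

*Step 3. A weighted potential function.* Let
$$W=t^{2\beta}\mathcal E+\beta t^{2\beta-1}(\zeta^TH\zeta-Z).$$
By (18) and $\beta<\frac14$, we have $t^{2\beta}\mathcal E\le W+C$. When $W$ is differentiated using (21) and (22), the terms in $\|\tilde v\|^2$ cancel, leaving
$$\begin{aligned}\dot W={}&t^{2\beta-1}\big[\beta(2I+S)-R\big]-t^{2\beta}\Big[\delta^TH\delta-\frac{2\beta}t\delta^TH\zeta+\frac{\beta(\frac12-\beta)}{t^2}\zeta^TH\zeta\Big]\\&+O\big(t^{2\beta-\bar p}\sqrt{\mathcal E}\big)+O\big(t^{-1/2}\|\delta\|+t^{\nu-3/2}\big).\end{aligned}$$
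The second bracket is nonnegative, because $\beta(\frac12-\beta)\ge\beta^2$ for $\beta\le\frac14$. The last error term is integrable by (18).

Suppose now that, for all large $t$,
$$\beta(2\varphi_1+\varphi_2)(\tau_j)\le\varphi_0(\tau_j)\qquad(j\in J).\tag{23}$$
Then the first bracket is at most $C\|\delta\|^2$. Hence $\dot W$ is bounded above by $Ct^{\beta-\bar p}\sqrt{W+C}$ plus an integrable function. Since $t^{\beta-\bar p}$ is integrable, Gronwall's inequality shows that $W$ is bounded above. Thus (23) implies $\mathcal E=O(t^{-2\beta})$.

*Step 4. Verification of (23).* The three functions $\varphi_i$ and their first derivatives vanish at $\tau=1$, and
$$\varphi_0''=\tau^{-q-1},\qquad (2\varphi_1+\varphi_2)''=\tau^{-q-1}\big(3q+(4-3q)\tau\big).$$
As $q>\frac43$, we have $2\varphi_1+\varphi_2\le3q\varphi_0$ everywhere. So (23) holds whenever $\beta\le1/(3q)$.

The condition $q>\frac43$ also gives $1/(3q)>\alpha/2$. We may therefore apply Step 3 first with an exponent strictly between $\alpha/2$ and $\min\{1/(3q),\beta_Q\}$, and obtain $\mathcal E=o(t^{-\alpha})$. Since $\hat x_j^{2-q}=d_j^{2-q}t^{-\alpha}$, it follows that $\varphi_1(\tau_j)\to0$, that is, $\tau_j\to1$.

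Finally, $(2\varphi_1+\varphi_2)/\varphi_0\to4$ as $\tau\to1$. Hence (23) holds eventually for our original $\beta<\frac14$. Step 3 gives $\tilde v=O(t^{-\beta})$, and then (8) gives $\eta=O(t^{-\beta})$. ∎

## 5 Two examples

The first example is
$$\min\ \frac\lambda2(x_1+x_2)^2\quad\text{s.t.}\quad x_1-x_2=0,\ x\ge0,\tag{24}$$
where $\lambda>0$. It has strictly feasible points, the unique solution $x^*=0$, and the unique multiplier $y^*=0$.

**Lemma 5.1.** *Consider a solution of (1) for problem (24) with $y(0)\ne0$. If $y(t)=O(t^{-\beta})$ with $\alpha/2<\beta<1$, then*
$$\beta\le\frac14+\frac{\sigma_1}{2q\lambda}.$$

*Proof.* Let $G$ be the inverse of the map $x_i\mapsto\xi_i$. Then $G'=-G^q$ and $G''=qG^{2q-1}$. Put
$$\bar\xi=\tfrac12(\xi_1+\xi_2),\qquad u=\tfrac12(\xi_1-\xi_2),\qquad \bar x=G(\bar\xi).$$
System (1) becomes
$$\dot{\bar\xi}=\lambda(x_1+x_2),\qquad \dot u=y+\sigma_1r,\qquad \dot y=\sigma_2r,\qquad r=G(\bar\xi+u)-G(\bar\xi-u).$$
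Since $G$ is convex and decreasing, $2\bar x\le x_1+x_2\le2\bar x+|r|$. Define
$$P=\int_0^u\big(G(\bar\xi-\tau)-G(\bar\xi+\tau)\big)d\tau,\qquad E=P+\frac{y^2}{2\sigma_2}.$$
Then $0\le P\le|ur|$, $\partial_uP=-r$ and $\partial_{\bar\xi}P=2\bar x-x_1-x_2$. Hence
$$\dot E=-\sigma_1r^2-\lambda(x_1+x_2)(x_1+x_2-2\bar x)\le0.\tag{25}$$
The set $\{u=y=0\}$ is invariant in both time directions, so $E>0$ at all times.

*Step 1. We have $E=O(t^{-2\beta})$.* Integrating $\dot u=y+\sigma_1\dot y/\sigma_2$ gives $u=O(t^{1-\beta})$. By the mean value theorem applied to $y$, there is $\tau\in[T/2,T]$ with $r(\tau)=O(T^{-1-\beta})$. Therefore $E(T)\le E(\tau)=O(T^{-2\beta})$.

*Step 2. We have $x_i/\bar x\to1$.* The function $Y=\bar x^{-q}$ satisfies $\dot Y=q\lambda(x_1+x_2)/\bar x$. Hence $Y\ge2q\lambda t$, and
$$\frac d{dt}\ln\frac Yt\le q\lambda Y^{1/q-1}|r|\le Ct^{1/q-1}|r| .$$
By (25) and Step 1,
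$$\int_T^{2T}t^{1/q-1}|r|\le CT^{1/q-1}\sqrt{TE(T)}=O(T^{\alpha/2-\beta}).$$
These bounds are summable over dyadic $T$. So $Y=O(t)$, and $\bar x^{2-q}\ge ct^{-\alpha}$ for $t\ge1$.

Let $G(\xi^1)=1$. Then $G(\bar\xi+\tau)=\bar x\,G(\xi^1+\bar x^{q-1}\tau)$. Consequently $P/\bar x^{2-q}$ is a fixed strictly increasing function of $\bar x^{q-1}|u|$ that vanishes at $0$. Since $P/\bar x^{2-q}=O(t^{\alpha-2\beta})\to0$, we get $\bar x^{q-1}u\to0$. Thus $x_i/\bar x\to1$, and then $Y\sim2q\lambda t$.

*Step 3. The decay of $E$.* Taylor's formula now gives, up to factors $1+o(1)$,
$$r\simeq-2\bar x^qu,\qquad P\simeq\bar x^qu^2,\qquad x_1+x_2-2\bar x\simeq q\bar x^{2q-1}u^2 .$$
Put $\vartheta=1+2\sigma_1/(q\lambda)$. From (25) and $\bar x^q\sim1/(2q\lambda t)$,
$$\dot E=-(\vartheta+o(1))\frac Pt,\qquad \frac d{dt}(uy)=2\sigma_2(E-2P)+o(E),\qquad |uy|\le C\sqrt t\,E .$$
Hence $\tilde E=E-\vartheta uy/(4\sigma_2t)$ satisfies $\tilde E\sim E$ and $\dot{\tilde E}=-(\frac\vartheta2+o(1))\tilde E/t$. Integration yields
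$$E(t)=t^{-\vartheta/2+o(1)}.\tag{26}$$
Comparing with Step 1, we obtain $\beta\le\vartheta/4$. ∎

The second example is the linear program
$$\min\ x_1+x_2\quad\text{s.t.}\quad x_1-x_2=0,\ x\ge0 .\tag{27}$$
Its KKT triples are $(0,y,(1+y,1-y))$ with $|y|\le1$.

**Theorem 5.2.** *Let $\gamma\in[\frac12,1)$, $\sigma_1,\sigma_2>0$ and $\beta>\beta_Q(\gamma)$. There are a convex quadratic program with $n=s=2$ and $m=1$, and a solution of (1) with $x(0)$ strictly feasible, such that*
$$\limsup_{t\to\infty}t^\beta|y(t)-y^*|=\infty .$$

*Proof.* We may assume $\beta<1$. If $\gamma\le\frac9{10}$, then $\beta_Q=\max\{\alpha/2,\frac14\}$. Take (24) with $\lambda$ so large that $\frac14+\sigma_1/(2q\lambda)<\beta$, and start from $x(0)=(1,1)$, $y(0)=1$. Lemma 5.1 excludes $y=O(t^{-\beta})$.

If $\gamma>\frac9{10}$, then $\beta_Q=p-1$. Take (27) with $y(0)=\frac12$ and $x(0)=(\epsilon,\epsilon)$, where $\epsilon>0$ is so small that $2\sigma_2I(x(0),0)\le\frac1{16}$. Lemma 2.4 with $y'=\frac12$ gives $y^*\in[\frac14,\frac34]$. From $\dot\xi=z$ we get
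$$x_1\sim\big((q-1)(1+y^*)t\big)^{-p},\qquad x_2\sim\big((q-1)(1-y^*)t\big)^{-p}.$$
Integrating $\dot y=\sigma_2(x_1-x_2)$ gives $y(t)-y^*\sim ct^{1-p}$ with $c>0$. ∎

## 6 Further discussion

The examples suggest an interpretation of the three branches of $\beta_Q$. In (24), small oscillations have frequency of order $t^{-1/2}$. For a slowly varying oscillator, the ratio of energy to frequency is the classical adiabatic invariant [3]. This predicts energy $t^{-1/2}$ and amplitude $t^{-1/4}$, whatever the value of $\gamma$. The cross terms $\tilde w^T\tilde v$ and $uy$ in our proofs are the corresponding virial corrections from mechanics.

An oscillation as large as $x$ itself has energy of order $t^{-\alpha}$, which is smaller than $t^{-1/2}$ exactly when $\gamma<\frac23$. For $\gamma>\frac9{10}$, the drift of order $t^{1-p}$ along the dual optimal set decays more slowly than the oscillation.

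For $\gamma>\frac23$, Theorem 4.3 shows that the hypothesis of Lemma 5.1 is satisfied for some $\beta$. So (26) is the true behavior of (24): the energy is $t^{-1/2-\sigma_1/(q\lambda)+o(1)}$. The penalty parameter and the scale of the objective thus enter the exponent, and not only the constant.

Averaging gives a faster multiplier estimate and is still matrix-free. For every convex $f$, Lemma 2.7 and (8) give
$$\Big\|\frac1t\int_0^ty-y^*\Big\|=O\big(t^{-1/2}+t^{1-p}\big).$$
Under quadratic growth, (14) improves $t^{-1/2}$ to $t^{-1/q+\epsilon}$. At $\gamma=\frac34$, the value used in the experiments of [12], the averaged multiplier of a quadratic program therefore has error $O(t^{-2/3+\epsilon})$. The worst-case exponent of $y(t)$ itself is $\frac14$.

## 7 Concluding remarks

Along the matrix-free trajectory, the multiplier and the KKT residuals always decay polynomially, with an exponent that depends only on $\gamma$. For convex quadratic programs, Theorems 4.3 and 5.2 identify the worst-case exponent of the multiplier as $\beta_Q(\gamma)$. For $\gamma\le\frac23$, Theorem 4.1 shows that the same exponent is exact for all problems with quadratic growth.

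We do not claim that $\beta_0$ is optimal. For general convex objectives, our results only place the worst-case exponent between $\beta_0$ and $\beta_Q$. We have also not decided whether Theorem 4.3 holds at $\beta=\beta_Q$. All constants depend on the instance and the initial point, and the discretizations proposed in [12, Section 6] are not covered.
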